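# Compressive Online Video Recovery Without Drift Via Hierarchical Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive compressive video decoders use their own reconstructions as prior information, so their errors feed back. We show that this feedback need cost only a factor $1+\varepsilon$. The benchmark is any description of the video by a low-rank background and a foreground that moves by block copies. We require that no pixel be copied twice and that the background be $R$-incoherent on every time window. Suppose a fixed video with bounded pixels is within total squared error $D$ of such a description of size $K$. We give a causal polynomial-time decoder that knows neither the motion nor the background. Given a precision $\lambda$, it attains expected squared error at most $(1+\varepsilon)D+\varepsilon\lambda K$. Its expected number of Gaussian measurements is $K+D/\lambda$ times a polynomial in $R$, $1/\varepsilon$ and logarithmic factors. The decoder chooses when to stop measuring each frame. This is unnecessary if per-frame size budgets are known and copies refer to the preceding frame. Gaussian measurement noise is also covered, and the linear dependence on $K$ is necessary. The guarantee concerns the frames, not their separation into components.**

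***Index Terms*—Compressed sensing, robust PCA, prior information, motion compensation, instance optimality.**

ROBUST principal component analysis (RPCA) [1] models a video as a low-rank background plus a sparse foreground. Luong *et al.* [2] proposed to decode such a video online from a few random projections per frame. Their method, CORPCA, exploits the fact that the foreground is also predictable. It forms several priors from earlier reconstructions by motion compensation and combines them by $n$-$\ell_1$ minimization.

The measurement bound in [2, Theorem III.1] concerns one frame. It is expressed through the number of entries in which the foreground differs from each prior, and it assumes that the background error is bounded. Both quantities, however, are produced by the decoder itself. Real frames do not follow a model exactly, so each reconstruction has a dense error, which enters the next priors, motion estimate and background estimate. The accumulation of this error is known as *drift*. We ask whether a recursive decoder can avoid drift while paying only for what is new in each frame.

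**Problem definition.** Let $x_1,\dots,x_T\in[0,1]^n$ be arbitrary fixed frames in raster order. At time $t$ the decoder receives $m_t$ measurements

$$y_t=\Phi_t x_t+\text{noise}, \tag{1}$$

and outputs $\hat x_t$ before frame $t+1$ is measured. The entries of $\Phi_t$ are independent $\mathcal N(0,1)$. The noise entries are independent $\mathcal N(0,\sigma^2)$, with unknown $\sigma^2\le n$. We say that there is *feedback* if the decoder may choose $m_t$ as the measurements arrive.

A background $v_1,\dots,v_T\in[0,1]^n$ is *$R$-incoherent* if, for every time interval $\mathcal T$ and every $t\in\mathcal T$,

$$v_tv_t^{\mathsf T}\preceq\frac{R}{|\mathcal T|}\sum_{s\in\mathcal T}v_sv_s^{\mathsf T}. \tag{2}$$

This is the incoherence of the right singular vectors used in [1], imposed on every window. It implies rank at most $R$. It does not restrict the condition number or the left singular vectors.

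A *description* $x^*_1,\dots,x^*_T$ consists of such a background and a partition of each frame into intervals, called *runs*, of three kinds:

- on a *background run*, $x_t^*(i)=v_t(i)$;
- on an *intra run*, $x_t^*(i)$ is a constant in $[0,1]$;
- on a *copy run*, $x_t^*(i)=x_s^*(i+\delta)$, where $s<t$ and the integer $\delta$ depend on the run.

Pixels in intra and copy runs form the *foreground*. The source of a copy must be a foreground pixel, and no pixel may be a source twice.

Let $k_t$ be the number of runs in frame $t$ plus the number of its background pixels that were not background in frame $t-1$. For $t=1$, all background pixels count. The *size* and *distortion* of the description are

$$K=\sum_t k_t\ \ge T,\qquad D=\sum_t\|x_t-x_t^*\|^2 . \tag{3}$$

The goal is error close to $D$ from about $K$ measurements, without knowing the description.

**Relation to prior work.** Mota *et al.* [3] prove exact adaptive-rate recovery of a sparse sequence for a given prediction map and a known background. Their sequence guarantee is noiseless. Time-invariant error bounds are known for modified compressed sensing [4], [5], under restricted isometry of an order exceeding the signal's support size. Dynamic $\ell_1$ filtering [6] likewise assumes sparse states, together with a given dynamical model. Robust subspace tracking [7] has end-to-end guarantees, but uses full frames and an initial subspace estimate.

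Motion estimation at the decoder is central to distributed video coding [8] and to practical compressive video methods [9], [10]. Recovery of a single global shift is analyzed in [11]. The compression-based theory of [12] can use a video codec as its signal model. It decodes a block of frames jointly, and its guarantees depend on projecting onto the codebook. We know of no earlier causal polynomial-time decoder with a $(1+\varepsilon)$ guarantee at a rate proportional to the innovations, even without motion.

Several ingredients below are borrowed. Temporal layers of unequal quality come from hierarchical video coding [13], and combining many references is multihypothesis prediction [14]. Repeatedly denoising a back-projection with a decreasing penalty is used in [15]. Estimating the error from fresh measurements is as in [16]. Our analysis of mixtures resembles $Q$-aggregation [17], and making a residual nearly orthogonal to a family of tests is the idea behind multiaccuracy [18].

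**Contributions.** We propose compressive online recovery with hierarchical priors (COHP) and prove that it competes with every description defined above (Theorem III.1). It needs no training frames, the foreground need not be sparse, and the mismatch $x_t-x_t^*$ is arbitrary. The new step is a comparison between adjacent temporal layers. It shows that residuals nearly orthogonal to *differences* of priors prevent error from building up across layers.

**Outline.** Section I collects background material. Section II treats one frame. Section III gives COHP and its guarantees. Section IV contains consequences and a converse, and Section V concludes. The main proofs are in the appendices.

## I. Background

An instance-optimal decoder has error at most $1+\varepsilon$ times the distance from the signal to the model [19]. If it is applied recursively, the previous error becomes part of that distance. The resulting bound grows like $(1+\varepsilon)^t$.

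We use two standard facts. First, a minimizer $\hat w$ of the Lasso objective $\frac12\|u-Zw\|^2+\omega\|w\|_1$ satisfies

$$\|Z^{\mathsf T}(u-Z\hat w)\|_\infty\le\omega,\qquad \langle u-Z\hat w,Z\hat w\rangle=\omega\|\hat w\|_1. \tag{4}$$

The second underlies recursive least squares [20]. Write $\|w\|_G^2=w^{\mathsf T}Gw$. Let $G=(1-\gamma)G_-+aa^{\mathsf T}$ be positive definite, and put $g=G^{-1}a$, $\ell=a^{\mathsf T}g$ and $f=y-a^{\mathsf T}S$. Expanding both sides shows that, for every $\theta$,

$$(1-\gamma)\|\theta-S\|_{G_-}^2+(y-a^{\mathsf T}\theta)^2=\|\theta-S-gf\|_G^2+(1-\ell)f^2. \tag{5}$$

The decoder is given $T$, $R\ge1$, $\varepsilon\in(0,1]$ and $\lambda\in(0,n]$. Set

$$N=\frac{4nTR(1+1/\lambda)}{\varepsilon},\qquad \Lambda=\log N,\qquad L=\lceil\log_2n\rceil,$$

$$\eta=\frac{c_0\varepsilon}{R(L+1)},\qquad \kappa=\frac\eta R,\qquad M=\Big\lceil\frac{C_0\Lambda}{\kappa}\Big\rceil. \tag{6}$$

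The absolute constant $c_0\le1/224$ is chosen small, and then the absolute constant $C_0$ is chosen large. The letter $C$ denotes absolute constants independent of both. Constants in $O(\cdot)$ may depend on them.

## II. Frame Recovery with Multiple Prior Information

### A. Problem Statement

We wish to recover one frame $x$ with the aid of a *library* $\mathcal U$. This is a family of at most $N^2$ subspaces of $\mathbb R^n$, one of which consists of the constant vectors.

A *predictor* is a vector $z$ together with a partition of the pixels into intervals, on each of which $z$ agrees with a vector from some $U\in\mathcal U$. Its cost is the sum of $\dim U+1$ over these intervals. Thus $0$ is a predictor of cost $2$, and every vector is a predictor of cost $2n$.

A *mixture* $P$ is a finitely supported distribution on predictors. Its mean, spread and cost are

$$c(P)=\mathbb E_Pz,\qquad V(P)=\mathbb E_P\|x-z\|^2+\sigma^2,\qquad B(P)=\mathbb E_P\,\mathrm{cost}(z).$$

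We seek an estimate that is nearly as accurate as the mean of any cheap mixture. Its residual should also be nearly orthogonal to the difference of any two such means.

### B. The Proposed Recovery Algorithm

Let $\bar x$ be the current estimate. For each interval $I$ and each $U\in\mathcal U$, restrict $U+\operatorname{span}\{\bar x\}$ to $I$, extend by zero, and choose an orthonormal basis. Let $Z(\bar x)$ have all these basis vectors as its columns. There are at most $N^5$ of them.

**Algorithm 1: Recover$(\mathcal U,\mu,\beta)$.** The inputs are a precision $\mu\in(0,n]$ and a budget $\beta\in[2,\infty]$.

Set $\bar x=0$, $m_0=\lceil C_0\Lambda/\eta^2\rceil$ and $H=\lceil\log_2(n/\mu)\rceil$. For $h=H,H-1,\dots,0$:

1. Take $m_0$ fresh measurements $(\Phi,y)$ and set $\hat Q=\min\{68n,\ 2\|y-\Phi\bar x\|^2/m_0\}$.
2. If $\beta=\infty$, set $m=m_0+\lceil C_0\Lambda\hat Q/(\eta2^h\mu)\rceil$. Otherwise set $m=m_0+\lceil C_0\Lambda\beta/\eta^2\rceil$.
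3. Take $m$ fresh measurements $(\Phi,y)$ and set $u=\Phi^{\mathsf T}(y-\Phi\bar x)/m$.
4. With $Z=Z(\bar x)$ and $\mu'=2^h\mu+\eta\hat Q/\beta$, compute
$$\hat w\in\arg\min_w\Big\{\tfrac12\|u-Zw\|^2+2\sqrt{\eta\mu'}\,\|w\|_1\Big\},$$
and replace $\bar x$ by $\bar x+Z\hat w$.

Return $\bar x$.

**Proposition II.1.** *Let $e$ be $x$ minus the output. With probability at least $1-6(H+1)N^{-C_0/8}$, all mixtures $P,P'$ of cost at most $\beta$ satisfy*

$$\|e\|^2\le\|x-c(P)\|^2+C\big(\eta V(P)+\mu B(P)\big), \tag{7}$$

$$|\langle e,c(P)-c(P')\rangle|\le C\big(\eta V(P)+\eta V(P')+\mu B(P)+\mu B(P')\big). \tag{8}$$

*On the same event, if $\beta=\infty$, the number of measurements is, for every $P$,*

$$O\Big(\Lambda(H+1)\Big(\frac1{\eta^2}+\frac{B(P)}\eta\Big)+\frac{\Lambda V(P)}{\eta\mu}\Big). \tag{9}$$

*Proof:* See Appendix A. ■

## III. The Proposed COHP Method

### A. The Hierarchy of Priors

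COHP keeps reconstructions at levels $j=0,\dots,L$. Put

$$p_j=2^{-j},\qquad \tau_j=M2^j,\qquad \mu_j=p_j\lambda\eta/M^2. \tag{10}$$

Frame $t$ is reconstructed and stored at level $j$ when an independent coin $b_t^j\sim\mathrm{Bernoulli}(p_j)$ equals one. Higher levels are therefore rarer and more precise.

The library $\mathcal U_t$ contains:

- the constant vectors;
- the span of each zero-padded translate of each reconstruction stored before time $t$;
- for each $j<L$, the span $U_t^j$ of the stored reconstructions $\hat x_s^{j'}$ with $j'\in\{j,j+1\}$ and $t-\tau_{j'}\le s<t$.

The translates serve the foreground, and the spaces $U_t^j$ serve the background. The decoder never commits to a motion field or to a background subspace.

### B. The COHP Algorithm

With feedback, set $\beta_t^j=\infty$. Without feedback, budgets $\bar k_t\ge1$ are given in advance, and we set

$$\beta_t^j=20M\Big(\tau_j+\sum_{s=\max(1,\,t-2\tau_j)}^{t}\bar k_s\Big). \tag{11}$$

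**Algorithm 2: COHP.** At time $t$:

1. For each $j$ with $b_t^j=1$, compute and store $\hat x_t^j=\text{Recover}(\mathcal U_t,\mu_j,\beta_t^j)$.
2. Output $\hat x_t$, obtained by clipping $\hat x_t^0$ to $[0,1]^n$.

Each frame requires $O(\Lambda^2)$ Lasso problems. Their sizes, and all remaining work, are polynomial in $n$, $T$, $R$, $1/\varepsilon$ and $1/\lambda$.

### C. Performance Guarantees

**Theorem III.1.** *Fix any video in $[0,1]^{n\times T}$ and any description with an $R$-incoherent background, size $K$ and distortion $D$. Put*

$$\mathcal J=D+T\sigma^2+\lambda K.$$

1) *With feedback, COHP satisfies*

$$\mathbb E\sum_t\|\hat x_t-x_t\|^2\le D+\varepsilon\mathcal J, \tag{12}$$

$$\mathbb E\sum_tm_t=O\Big(\frac{R^6\Lambda^8}{\varepsilon^4}\cdot\frac{\mathcal J}{\lambda}\Big). \tag{13}$$

*Both bounds also hold on any interval of frames, for any description of that interval alone, with $T$ in $\mathcal J$ replaced by the interval's length.*

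2) *Suppose that $k_t\le\bar k_t$ for all $t$ and that every copy run refers to the preceding frame. Then COHP without feedback satisfies (12). The numbers $m_t$ do not depend on the video, and*

$$\mathbb E\sum_tm_t=O\Big(\frac{R^6\Lambda^9}{\varepsilon^4}\sum_t\bar k_t\Big). \tag{14}$$

*Proof:* See Appendix B. ■

The description is not an input, so the bounds hold for the best one in hindsight. The statement about intervals says that errors made before an interval do not affect the guarantee inside it.

## IV. Consequences and a Converse

### A. Special Cases

*1) Relative error.* If $\sigma=0$ and $\lambda=D/K>0$, part 1 gives error $(1+2\varepsilon)D$ from $O(R^6\Lambda^8\varepsilon^{-4}K)$ measurements. In part 2, $\lambda$ affects the measurement count only through $\Lambda$. It can be taken polynomially small, and no knowledge of $D$ is needed.

*2) Backgrounds.* A static background has $R=1$. A rank-$r$ background whose coefficients are polynomials in $t$ of degree below $r$ has $R=O(r^2)$. Indeed, (2) is automatic for windows of length at most $R$. On longer windows, Markov's derivative inequality shows that such a polynomial keeps half of its maximum modulus on a fraction $\Omega(r^{-2})$ of the window.

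*3) Sparse models.* An $s$-sparse foreground over such a background has $k_t\le3s+1$ for $t>1$. A dense signal that changes in $k$ entries per step has $k_t\le2k+1$ for $t>1$. In both cases $k_1\le2n$.

*4) Moving textures.* Consider an arbitrarily textured $a\times a$ object whose rows slide independently by at most one pixel per frame. Then $k_t=O(a)$ for $t>1$. For $a$ of order $\sqrt n$, $T\ge\sqrt n$, and fixed $R$ and $\varepsilon$, part 2 uses $O(\sqrt n\,\Lambda^9)$ measurements per frame on average. The bound of [2] is at least the number of entries in which the best prior is wrong. For a generic texture this is of order $n$, unless some prior has already guessed the motion of almost every row.

### B. A Lower Bound

**Proposition IV.1.** *Let $1\le k<n$ and $\sigma=0$. Let the first $k$ pixels of each frame be independent and uniform on $[0,1]$, and let the others be zero. Such a video has a description with $D=0$ and $K=(k+1)T$. Every decoder, with any stopping rule, satisfies*

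$$\mathbb E\sum_t\big(m_t+\|\hat x_t-x_t\|^2\big)\ge K/C.$$

*Proof:* Condition on the other frames, all measurement vectors and the decoder's randomness. When $m_t\le k/2$, the output is a function of an orthogonal projection of $x_t\in[0,1]^k$ of rank at most $k/2$.

A ball of radius $a$ has volume at most $e^{\pi a^2}$ in any dimension, so the projected cube has volume at most $e^{\pi k/4}$. For $\rho\le1$, the points of a fiber within $\rho\sqrt k$ of the output have volume at most $\rho^{k/2}e^{\pi k}$. Hence

$$\Pr\big(m_t\le k/2,\ \|\hat x_t-x_t\|^2\le\rho^2k\big)\le\big(e^{5\pi/4}\sqrt\rho\big)^k.$$

This is at most $1/2$ for a small absolute $\rho$. Summing over $t$ proves the claim. ■

For bounded $R$ and fixed $\varepsilon$, the dependence of Theorem III.1 on $K$ is therefore optimal up to logarithmic factors.

## V. Conclusion

Multiple priors allow a causal compressive decoder to come within a factor $1+\varepsilon$ of the best description in the class considered here, up to the precision and noise terms in (12). The exponents in (13) and (14) are large, so the result is asymptotic and does not improve the small constants of [2], [3] for exact priors. It does not cover duplicated foreground pixels or backgrounds that violate (2). It also does not separate foreground from background, which our assumptions do not make identifiable.

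## Appendix A: The Guarantee for One Frame

***Proof of Proposition II.1:***

*1) One pass.* Put $d=x-\bar x$ and $Q=\|d\|^2+\sigma^2$, and suppose that $Q\le68n$. If $Q=0$, the pass leaves $\bar x=x$ unchanged. Otherwise, conditioning the rows of $\Phi$ on $y-\Phi\bar x$ in Step 3 gives

$$u=\chi d+\xi.$$

Here $m\chi$ is chi-squared with $m$ degrees of freedom. Conditionally, $\xi$ is centered Gaussian with covariance at most $(\chi Q/m)I$.

Let $\omega=2\sqrt{\eta\mu'}$. Both choices in Step 2 ensure $m\ge C_0\Lambda\hat Q/(\eta\mu')$. Chi-squared tail bounds, and a Gaussian union bound over the columns of $Z$, give

$$Q\le\hat Q\le3Q,\qquad|\chi-1|\le\eta,\qquad\|Z^{\mathsf T}\xi\|_\infty\le\omega, \tag{15}$$

except with probability $4N^{-C_0/8}+2N^{5-C_0}\le6N^{-C_0/8}$. Assume (15).

Write $\hat d=Z\hat w$. The new residual is

$$e=d-\hat d=(u-\hat d)-\xi+(1-\chi)d.$$

By (4) and (15), for every $w$,

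$$|\langle e,Zw\rangle|\le2\omega\|w\|_1+\eta\|d\|\|Zw\|,\qquad\langle e,\hat d\rangle\ge-\eta\|d\|\|\hat d\|. \tag{16}$$

Since $\|\hat d\|^2=\langle d,\hat d\rangle-\langle e,\hat d\rangle$, we obtain $\|\hat d\|\le2\|d\|$. Thus $\langle e,\hat d\rangle\ge-2\eta Q$.

If $z$ is a predictor of cost $b$, then $z-\bar x=Zw$ for some $w$ that uses at most $b$ mutually orthonormal columns. Therefore

$$\omega\|w\|_1\le\omega\sqrt b\,\|z-\bar x\|\le\eta\|z-\bar x\|^2+\mu'b.$$

Insert this in (16), use $\|z-\bar x\|^2\le2\|x-z\|^2+2Q$, and average over $P$. Omitting the argument $P$,

$$|\langle e,c-\bar x\rangle|\le6\eta(V+Q)+2\mu'B. \tag{17}$$

Now $e=(x-c)+(c-\bar x)-\hat d$. Take the inner product with $e$ and use $2\langle e,x-c\rangle\le\|e\|^2+\|x-c\|^2$ to get

$$\|e\|^2\le\|x-c\|^2+16\eta(V+Q)+4\mu'B. \tag{18}$$

Moreover, $B\le\beta$ implies $\mu'B\le2^h\mu B+3\eta Q$.

*2) Iteration.* We claim that before pass $h$, every mixture of cost at most $\beta$ satisfies

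$$Q\le2V+16\cdot2^h\mu B. \tag{19}$$

Initially $Q\le2n\le2\cdot2^H\mu$, so (19) holds because $B\ge1$. Applied to the zero predictor, (19) gives $Q\le68n$, as required above.

By Jensen's inequality, $\|x-c\|^2+\sigma^2\le V$. Since $\eta\le1/224$, (18) bounds the next value of $Q$ by

$$\tfrac98V+\tfrac18Q+4\cdot2^h\mu B\le2V+16\cdot2^{h-1}\mu B.$$

This proves the claim. Substituting (19) with $h=0$ into (18) gives (7). Substituting it into (17), for both $P$ and $P'$, gives (8). Finally, (9) follows by summing the counts in Steps 1 and 3, using $\hat Q\le3Q$ and (19). ■

## Appendix B: Bounds on Error and Measurements

**An ideal run.** For the analysis, execute Recover for every pair $(t,j)$, with independent measurements, but store and count a call only if $b_t^j=1$.

A call *fails* if the conclusions of Proposition II.1 fail. Without feedback, we also declare all calls at time $t$ to have failed if, for some $j$ with $\tau_j<t$, the sum $\sum_{s=t-\tau_j}^{t-1}b_s^j$ lies outside $[M/2,2M]$. By Chernoff's bound, this has probability at most $2e^{-M/8}$ for each $(t,j)$.

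In the *ideal run*, a failed call returns $x_t$ and counts no measurements. The real and ideal runs agree except with probability $N^{C-C_0/8}$ times a polynomial in $C_0/c_0$. In the real run, the total error is always at most $nT$. With feedback, the cap on $\hat Q$ also bounds the measurement count by a fixed polynomial in $N$, $C_0$ and $1/c_0$. For large $C_0$, failures therefore add at most $\varepsilon\lambda/2$ to the left side of (12) and at most $1$ to that of (13).

From now on we study the ideal run. It has two properties that we use repeatedly:

- $\hat x_t^j$ and the number of measurements in its call are independent of all coins at times $t$ and later.
- $\|\hat x_t^j\|^2\le Cn$, by (7) with the zero predictor.

**Tracks and filters.** Split the pixels of the description into *tracks*. A foreground track is a maximal chain of copies starting at an intra pixel. A background track is one position over a maximal time interval during which it is background.

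On each track we write $x_t^*(i)=a_t^{\mathsf T}\theta$ with $\theta$ fixed. For the foreground, $a_t\equiv1$. For the background, factor $v_t=\Theta a_t$ with inner dimension equal to the rank, and let $\theta$ be the relevant row of $\Theta$. If the background is zero, take $a_t\equiv1$ and $\theta=0$. In all cases $(a_t)$ satisfies (2).

Extend $a_t$ to all integers by $a_{1-t}=a_t$ and period $2T$. Then (2) holds on every integer interval $\mathcal T$ with $4R$ in place of $R$. Indeed, if $|\mathcal T|\le4T$, then $\mathcal T$ folds onto an interval of length at least $|\mathcal T|/4$. Otherwise it contains at least $|\mathcal T|/(4T)$ full periods.

For $j\le L$, and separately for the two kinds of track, define

$$\gamma_j=\kappa p_j,\qquad G_t^j=\sum_{l\ge0}(1-\gamma_j)^la_{t-l}a_{t-l}^{\mathsf T},\qquad g_t^j=(G_t^j)^{-1}a_t,\qquad\ell_t^j=a_t^{\mathsf T}g_t^j.$$

Each pixel carries a state $S_t^j(i)$ and a prediction $A_t^j(i)=a_t^{\mathsf T}S_t^j(i)$. The state equals $\theta$ at the first pixel of a track. The state passed to the next pixel is

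$$S_t^j(i)+\frac{b_t^j}{p_j}\,g_t^j\big(\hat x_t^j(i)-A_t^j(i)\big). \tag{20}$$

We add a level with $S^{L+1}\equiv\theta$, so that $A_t^{L+1}=x_t^*$. These filters are used only in the proof. Define

$$E_j=\mathbb E\sum_t\|x_t-\hat x_t^j\|^2,\qquad F_j=\mathbb E\sum_t\|x_t-A_t^j\|^2,$$

with $E_{L+1}=0$ and $F_{L+1}=D$. Let $W=\max_j(E_j+F_j)$, which is finite.

**Supporting results.**

**Lemma B.1.** *The following hold.*

(a) $\ell_t^j\le16R\gamma_j$.

(b) $G_t^{j+1}\succeq\big(1+\frac1{256R}\big)G_t^j$ *for $j<L$.*

(c) *For fixed $w$ and $y$, averaging over $b_t^j$ gives*

$$\mathbb E\Big\|w+\frac{b_t^j}{p_j}g_t^j(y-a_t^{\mathsf T}w)\Big\|_{G_t^j}^2\le(1-\gamma_j)\|w\|_{G_{t-1}^j}^2+y^2.$$

*Proof:* The lags $0\le l\le1/\gamma_j$ have weights at least $1/4$. Incoherence on this window gives $a_{t-l}a_{t-l}^{\mathsf T}\preceq16R\gamma_jG_t^j$ for each of them. Taking $l=0$ proves (a).

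Let $l_0=\lfloor1/(32R\gamma_j)\rfloor\ge1/(64R\gamma_j)$. The lags below $l_0$ contribute at most $G_t^j/2$. At every other lag, the level-$(j+1)$ weight is at least $1+\gamma_jl_0/2$ times the level-$j$ weight. This proves (b).

For (c), put $A=a_t^{\mathsf T}w$. The left side equals

$$(1-\gamma_j)\|w\|_{G_{t-1}^j}^2+A^2+2A(y-A)+\frac{\ell_t^j}{p_j}(y-A)^2,$$

and $\ell_t^j/p_j\le16\eta\le1$. ■

Fix $j\le L$. At each pixel put $\Delta=S^{j+1}-S^j$. For $j<L$, define

$$\Psi_t(\Delta)=\max_w\big\{\|w\|_{G_t^j}^2-\|w-\Delta\|_{G_t^{j+1}}^2\big\}.$$

For $j=L$, let $\Psi_t(\Delta)=\|\Delta\|_{G_t^L}^2$ and $g_t^{L+1}=0$. By Lemma B.1(b), $\Psi_t$ is a quadratic form with

$$0\le\Psi_t(\Delta)\le257R\,\|\Delta\|_{G_t^j}^2. \tag{21}$$

We use the same symbol for its bilinear form. Lemma B.1(a) and (b) give

$$\Psi_t(g_t^{j'})\le CR^2\gamma_{j'}=CR\eta\,p_{j'}\qquad(j'\in\{j,j+1\},\ j'\le L). \tag{22}$$

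Define two test images by

$$\zeta_t(i)=\Psi_t(\Delta_t(i),g_t^j),\qquad\zeta_t'(i)=\Psi_t(\Delta_t(i),g_t^{j+1}).$$

**Lemma B.2.** *Let $(c_t)$ be any of the three sequences $A_t^j$, $A_t^j+\zeta_t/(2R)$ and $A_t^j+\zeta'_t/(2R)$. There are mixtures $P_t$ over $\mathcal U_t$, with means $c_t$, such that*

$$\mathbb E\sum_tB(P_t)\le CM^2K/p_j, \tag{23}$$

$$\mathbb E\sum_tV(P_t)\le C(\mathcal J+W)+\mathbb E\sum_t\|x_t-c_t\|^2. \tag{24}$$

*Under the assumptions of part 2 of the theorem, $B(P_t)\le\beta_t^j$ whenever the coin condition at time $t$ holds.*

*Proof:* For $j=L$, use the single predictor $c_t$, of cost $2n\le2/p_L$. Now let $j<L$. We construct the foreground and background parts separately and concatenate them.

*Foreground.* Here $G^j=1/\gamma_j$, $g^j=\gamma_j$ and $\Psi(\Delta)=2\Delta^2/\gamma_j$. Thus $\zeta=2\Delta$ and $\zeta'=\Delta$, so $c_t$ is a fixed convex combination of $A_t^j$ and $A_t^{j+1}$. It suffices to represent $A_t^{j'}$ for $j'\in\{j,j+1\}$.

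Retain each stored level-$j'$ frame independently with probability $\kappa$. Predict each pixel by the stored value of its most recent ancestor in a retained frame, or by $\theta$ if there is none. By (20), the mean of this prediction is $A_t^{j'}$.

To count its intervals, take two adjacent pixels in one foreground run. Follow their sources backwards for as long as both lie in one copy run. If this ends inside an intra run, the two pixels always use the same translate or the same constant, and no break is needed between them.

Otherwise it ends at a run boundary. There are at most $K$ boundaries. The descendants of each form a single chain, since no pixel is a source twice. The $q$-th descendant needs a break only if none of the $q$ preceding frames of the chain was retained. Averaged over the coins, this has probability $(1-\kappa p_{j'})^q$. The total expected foreground cost is therefore at most

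$$2K+\frac{2K}{\kappa p_{j'}}\le\frac{CMK}{p_j}.$$

Next consider the spread. A value $\hat x_s^{j'}(i)$ is used by its $q$-th descendant with probability $\kappa p_{j'}(1-\kappa p_{j'})^{q-1}$. This event involves only coins at times $s$ and later, so it is independent of that value. The probabilities sum to at most one. The expected total squared distance of the prediction from $x^*$ is thus at most $2D+2E_{j'}$. Its expected total squared distance from $x$ is at most $6D+4E_{j'}$.

*Background.* Call a pixel *young* if its track began after time $t-2\tau_j$, and *old* otherwise. The number $n_t$ of young pixels satisfies

$$n_t\le\sum_{t-2\tau_j<s\le t}k_s,\qquad\sum_tn_t\le2\tau_jK.$$

Represent $c_t$ exactly on the young pixels by intervals of length one.

On an old pixel, unroll (20) over the last $\tau_{j'}$ steps. This expresses $S_t^{j'}(i)$ as $\Pi_t^{j'}S_{t-\tau_{j'}}^{j'}(i)$ plus a linear combination of the values stored during those steps. Here $\Pi_t^{j'}$ is the product of the matrices $I-(b_s^{j'}/p_{j'})g_s^{j'}a_s^{\mathsf T}$. Neither this product nor the coefficients depend on $i$.

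Also, $c_t(i)=\varphi^{\mathsf T}S_t^j(i)+\varphi'^{\mathsf T}S_t^{j+1}(i)$, with $\varphi,\varphi'$ independent of $i$. On old pixels, therefore, $c_t=z_t+\rho_t$, where $z_t\in U_t^j$ and

$$\rho_t(i)=\varphi^{\mathsf T}\Pi_t^jS_{t-\tau_j}^j(i)+\varphi'^{\mathsf T}\Pi_t^{j+1}S_{t-\tau_{j+1}}^{j+1}(i).$$

We show that this remainder is negligible. Lemma B.1(a) gives $\|w\|_{G_t^j}^2\le2\|w\|_{G_{t-1}^j}^2$. Together with (21) and (22), this bounds both $|\varphi^{\mathsf T}w|$ and $|\varphi'^{\mathsf T}w|$ by $C\|w\|_{G_{t-1}^j}$, and hence also by $C\|w\|_{G_{t-1}^{j+1}}$.

Since the background lies in $[0,1]^n$, we have $\|\theta\|_{G_s^{j'}}^2\le1/\gamma_{j'}$. Induction with Lemma B.1(c) then gives

$$\mathbb E\|S_s^{j'}(i)\|_{G_{s-1}^{j'}}^2\le Cn/\gamma_{j'}.$$

The coins in $\Pi_t^{j'}$ are independent of the state it multiplies. Applying Lemma B.1(c) with $y=0$ for $\tau_{j'}$ steps yields

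$$\mathbb E\rho_t(i)^2\le Cn^2\kappa^{-1}e^{-\kappa M}\le\lambda/n^2$$

for large $C_0$.

The old pixels form at most $k_t+n_t$ intervals. With probability $1-1/n$, predict them by $z_t$. With probability $1/n$, predict them by $z_t+n\rho_t$, using intervals of length one. The mean is $c_t$, and the variance is $(n-1)\|\rho_t\|^2$. Its expected total is at most $\lambda T\le\mathcal J$, which proves (24).

The background cost at time $t$ is at most

$$2n_t+(\dim U_t^j+1)(k_t+n_t)+2.$$

Since $\mathbb E\dim U_t^j\le2M$, summing proves (23).

*Budgets.* Under the assumptions of part 2, put $\Sigma=\sum_{t-2\tau_j\le s\le t}k_s$. Boundaries created in this window cause at most $\Sigma$ foreground breaks. Any other pair needs a break with probability at most $(1-\kappa)^{M/2}\le1/n$, by the coin condition. The foreground cost is therefore at most $6\Sigma$.

If old pixels exist, the coin condition gives $\dim U_t^j\le4M$. The background cost is then at most $4\Sigma+10M\Sigma$. The total is at most $20M\Sigma\le\beta_t^j$. ■

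***Proof of Theorem III.1:***

*1) Comparison of adjacent levels.* Fix $j$ and a pixel $(t,i)$. Let primes denote level $j+1$, and write

$$f=x_t(i)-A_t^j(i),\qquad e=x_t(i)-\hat x_t^j(i),$$

with $f'$ and $e'$ defined likewise. For $j=L$, put $e'=0$.

If both filters were updated with the true pixel value and without sampling, their difference would become

$$\Delta^\circ=\Delta+g'f'-gf.$$

Apply (5) at both levels with $y=x_t(i)$, subtract, and maximize over the free vector in (5). Since $\gamma_{j+1}\le\gamma_j$,

$$\Psi_t(\Delta^\circ)+(1-\ell)f^2\le(1-\gamma_j)\Psi_{t-1}(\Delta)+f'^2. \tag{25}$$

For $j=L$, (25) is (5) evaluated at the track's own $\theta$.

The actual update (20) gives $\Delta^+=\Delta^\circ+\Xi$, where

$$\Xi=g'\Big(\frac{b'}{p'}(f'-e')-f'\Big)-g\Big(\frac bp(f-e)-f\Big).$$

The first term is absent when $j=L$. Let $\mathbb E_b$ average over the coins at time $t$. Then $\mathbb E_b\Xi=ge-g'e'$, so

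$$\mathbb E_b\Psi_t(\Delta^+)=\Psi_t(\Delta^\circ)+2(\zeta e-\zeta'e')+2\Psi_t(g'f'-gf,\ ge-g'e')+\mathbb E_b\Psi_t(\Xi).$$

By (22), the last two terms are at most $CR\eta(f^2+f'^2+e^2+e'^2)$. Combining this with (25) and $\ell\le16\eta$ gives

$$\begin{aligned}\mathbb E_b\Psi_t(\Delta^+)-\Psi_{t-1}(\Delta)\le{}&f'^2-f^2-\gamma_j\Psi_{t-1}(\Delta)+2(\zeta e-\zeta'e')\\&+CR\eta(f^2+f'^2+e^2+e'^2).\end{aligned} \tag{26}$$

In expectation, the left side telescopes along each track. This is because background tracks occupy consecutive frames, while on foreground tracks $\Psi_t$ does not depend on $t$. Each track starts with $\Delta=0$, so the sum is nonnegative.

Put $Y_j=\gamma_j\,\mathbb E\sum_{t,i}\Psi_{t-1}(\Delta_t(i))$ and $e_t^j=x_t-\hat x_t^j$. Summing (26) yields

$$F_j+Y_j\le F_{j+1}+2\,\mathbb E\sum_t\big(\langle e_t^j,\zeta_t\rangle-\langle e_t^{j+1},\zeta'_t\rangle\big)+CR\eta W. \tag{27}$$

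*2) The feedback terms.* The inner products in (27) arise because the filters are fed reconstructions instead of true frames. We control them with (8).

By (22) and (25),

$$\Psi_t(\Delta)\le2\Psi_t(\Delta^\circ)+2\Psi_t(g'f'-gf)\le2\Psi_{t-1}(\Delta)+C(f^2+f'^2).$$

The Cauchy–Schwarz inequality for $\Psi_t$ and (22) then give

$$\mathbb E\sum_t\big(\|\zeta_t\|^2+\|\zeta_t'\|^2\big)\le CR^2(Y_j+W).$$

Hence each of the three sequences of mixtures in Lemma B.2 has expected total spread at most $C(\mathcal J+W+Y_j)$. By (10) and (23), $\mu_j$ times its expected total cost is at most $C\eta\lambda K$.

Each of $\zeta_t/(2R)$ and $\zeta'_t/(2R)$ is the difference of two of these means. Apply (8) to the first at level $j$ and, if $j<L$, to the second at level $j+1$. The same bounds apply at that level because $\mu_{j+1}\le\mu_j$ and $\beta_t^{j+1}\ge\beta_t^j$. Failed calls have zero residual and contribute nothing. Thus (27) becomes

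$$F_j+Y_j\le F_{j+1}+CR\eta(\mathcal J+W+Y_j).$$

For small $c_0$ we have $CR\eta\le1$, and therefore

$$F_j\le F_{j+1}+CR\eta(\mathcal J+W). \tag{28}$$

*3) Error bound.* Applying (7) to the mixtures with means $A_t^j$ gives

$$E_j\le F_j+C\eta(\mathcal J+W).$$

Iterate (28) from $F_{L+1}=D$ and use (6). For every $j$,

$$\max(E_j,F_j)\le D+Cc_0\varepsilon(\mathcal J+W).$$

For small $c_0$, this implies first $W\le3\mathcal J$ and then $E_0\le D+\varepsilon\mathcal J/2$. Clipping cannot increase the error. Adding the contribution of failures proves (12) in both parts.

*4) Measurement bounds.* We have $H+1=O(\Lambda)$, $1/\eta=O(R\Lambda/\varepsilon)$ and $M=O(R^2\Lambda^2/\varepsilon)$. A level-$j$ call is counted with probability $p_j$, independently of its number of measurements.

With feedback, apply (9) to the mixtures with means $A_t^j$. By (23), (24) and $W\le3\mathcal J$, level $j$ contributes

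$$O\Big(\frac{\Lambda^2T}{\eta^2}+\frac{\Lambda^2M^2K}{\eta}+\frac{\Lambda M^2\mathcal J}{\eta^2\lambda}\Big).$$

Summing over the $L+1$ levels and using $T\le K\le\mathcal J/\lambda$ proves (13).

Without feedback, a call takes $O(\Lambda^2\beta_t^j/\eta^2)$ measurements. By (11), $\sum_tp_j\beta_t^j\le80M^2\sum_t\bar k_t$. Summing over the levels proves (14).

Finally, consider a description of an interval of frames. Define the tracks and the periodic extension using that interval alone. The mixtures then use only reconstructions stored within it. Earlier reconstructions merely enlarge the library, and the bound $\mathbb E\dim U_t^j\le2M$ still holds. The proof of part 1 therefore applies unchanged. ■
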